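# How many projections does it take to test a general high-dimensional hypothesis?

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection pursuit test of Zhu and Bradic (2017) handles an arbitrary closed null set through one $\ell_1$ projection, and its power guarantee requires a sup-norm separation above $n^{-1/4}$. This article shows that this rate is a limit of the approach itself. We consider $s$-sparse linear regression with a well-conditioned sub-Gaussian design, sub-Gaussian errors, $p\ge n$ and $s\log p\le\sqrt n$. A test may use the data freely, but learns about the null set only through $K$ adaptive $\ell_1$ projections. Over closed null sets, the minimax separation has order $s\sqrt{\log p/n}$ for all $1\le K\le (p/s)^{(1-\epsilon)s}$, with $\epsilon\in(0,1)$ fixed. Over convex null sets and for $K\le p/\log^2p$, it has order $s\sqrt{\log(p/K)/n}$, up to an additive $\sqrt{\log p/n}$. For $p\le K\le c\,ps/\log^2p$, the convex rate is $s\sqrt{p/(nK)}$ up to logarithms. Hence, under the assumptions of Zhu and Bradic, $p^{1-\epsilon}$ projections cannot improve on $n^{-1/4}$ even over polyhedra. When $p$ and $s\le n^{1/3}$ grow polynomially in $n$, we also construct explicit null sets with easy $\ell_1$ projections on which no polynomial-time test beats the order $s\sqrt{\log p/n}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

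*Keywords:* high-dimensional inference, projection pursuit, minimax separation, oracle complexity, convexity

# 1 Introduction

When the number of variables $p$ exceeds the sample size $n$, many questions concern the coefficient vector as a whole. A method meant to answer all such questions needs both data and a way of consulting the null hypothesis. Minimax theory usually accounts only for the data.

In this paper, we observe a sample $Z=(z_1,\dots,z_n)$ whose law has an $s$-sparse parameter $\beta_*\in\mathbb R^p$. For a nonempty closed set $\mathcal B_0$, we test

$$H_0:\beta_*\in\mathcal B_0\quad\text{vs}\quad H_1:\operatorname{dist}_\infty(\beta_*,\mathcal B_0)\ge\rho. \tag{1.1}$$

Zhu and Bradic (2017) proposed a test that consults $\mathcal B_0$ only once, by computing the projection

$$\Pi(v)\in\arg\min_{b\in\mathcal B_0}\|b-v\|_1 \tag{1.2}$$

of an initial estimate. In the linear model they assume $\log p=o(n^{1/8})$ and $s=o(n^{1/4}/\sqrt{\log p})$. Their Theorems 1 and 2 then give asymptotically exact size, and consistency when $\rho\gg n^{-1/4}$.

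This is far above the usual sup-norm rate $\lambda_n=\sqrt{\log p/n}$. One might hope to close the gap with a better estimator, a better statistic, or repeated projections. We allow all three. Let $\rho_K$ be the smallest separation that a test using $K$ projections can guarantee over a class of null sets. Throughout, we assume

$$p\ge n,\qquad 1\le s\le\sqrt n/\log p. \tag{1.3}$$

For the linear model of Section 3, our results cover the following classes.

**Example 1.1 (Closed null sets).** For fixed $\epsilon\in(0,1)$, we show that $\rho_K\asymp s\lambda_n$ whenever $1\le K\le(p/s)^{(1-\epsilon)s}$. The order $\lambda_n$ is reached at $K=p^s$. Thus one projection is rate-optimal until the budget nearly allows an exhaustive search over supports.

**Example 1.2 (Convex null sets).** Here one might expect a few iterations to suffice. However, up to an additive term of order $\lambda_n$,

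$$\rho_K\asymp s\sqrt{\frac{\log(p/K)}{n}},\qquad 1\le K\le p/\log^2p .$$

So $p^{1-\epsilon}$ projections give the same rate as one, although $p$ may be exponential in a power of $n$. For $p\le K\le c\,ps/\log^2p$, the rate is $s\sqrt{p/(nK)}$ up to logarithms.

**Example 1.3 (Explicitly described null sets).** The obstruction can persist when the test reads a full description of $\mathcal B_0$. For polynomially growing $p$ and $s\le n^{1/3}$, we give sets for which (1.2) takes polynomial time. A polynomial-time test with separation $o(s\lambda_n)$ on these sets would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

At $s=n^{1/4}/\sqrt{\log p}$ we have $s\lambda_n=n^{-1/4}$. The sparsity condition and the detection rate of Zhu and Bradic therefore lie on the boundary of what their kind of test can achieve. These are worst-case statements over classes of null sets. A particular hypothesis, such as the beta-min condition, may admit a better test.

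## 1.1 Related Work

Javanmard and Lee (2020) test general hypotheses through an $\ell_\infty$ projection of a debiased estimator. They detect separations of order $\lambda_n$ when $s=o(\sqrt n/\log p)$, and they compare these conditions with those of Zhu and Bradic. Carpentier and Verzelen (2021) study minimax rates for the sparsity hypothesis. Our results show that the gap between the two general methods is forced by the choice of projection.

Computational lower bounds for testing commonly concern a fixed hypothesis. They restrict access to the data (Wang et al., 2015) or reduce from an average-case problem (Xie and Huang, 2026). We know of no earlier bounds relating the separation rate to the number of projections onto the null set.

The closest technical work concerns convex optimization from function values (Nemirovski and Yudin, 1983; Duchi et al., 2015). Near-optimal lower bounds for exact values are due to Kerger (2026), Zhang et al. (2026) and Dorn et al. (2026). Those bounds do not cover an algorithm that also holds a sample informative about the minimizer. The factor $\sqrt{\log(p/K)}$ comes from the interaction of these two sources of information.

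Several ingredients are borrowed. From Zhang et al. (2026) we take the ideas of revealing the active linear piece, factorizing the posterior and bounding its mean. We give a short proof of the version we need and turn it into a coordinatewise divergence bound. The coordinatewise comparison follows Arias-Castro et al. (2013), and the splitting over rows is related to Braverman et al. (2016). Example 1.3 uses wiretap coding (Wyner, 1975), which Decatur et al. (1999) applied to computational sample complexity. Our tests combine debiasing (Javanmard and Montanari, 2014) with exponential weights (Auer et al., 2002).

## 1.2 Notations and organization of the paper

We write $\operatorname{dist}_q$ for distance in the $\ell_q$-norm, $e_j$ for the coordinate vectors and $\mathbf 1_S$ for the indicator vector of $S$. The vector $v_J$ is $v$ with its entries outside $J$ set to zero. KL denotes Kullback–Leibler divergence. Positive constants $c,C$ depend only on the constants in the model assumptions. All rate statements hold for sufficiently large $n$.

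Section 2 defines projection tests, and Section 3 treats the linear model. Section 4 gives the general theorems, whose assumptions are checked in Section 5. Section 6 concludes. Proofs are in the Supplementary Materials.

# 2 Projection tests

Let $\mathcal P$ be a collection of laws of $Z$, each with an $s$-sparse parameter $\beta_*$. Ties in (1.2) are broken lexicographically. Our lower bounds also hold if all minimizers are returned.

A *$K$-projection test* receives $Z$ and an independent random seed. It chooses queries $v_1,\dots,v_K\in\mathbb R^p$ in turn, observes $\Pi(v_k)$ after each, and then accepts or rejects. Its choices are arbitrary measurable functions of the sample, the seed and the earlier replies. The test of Zhu and Bradic, including its bootstrap, is a $1$-projection test.

For a class $\mathfrak C$ of null sets, the *risk at separation $\rho$* is

$$\sup_{\beta_*\in\mathcal B_0}\mathbb P(\text{reject})+\sup_{\operatorname{dist}_\infty(\beta_*,\mathcal B_0)\ge\rho}\mathbb P(\text{accept}),$$

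where both suprema run over $\mathcal B_0\in\mathfrak C$ and laws in $\mathcal P$. We define $\rho_K(\mathfrak C)$ as the infimum of those $\rho$ at which some $K$-projection test has risk at most $1/2$. We write $\rho_K^{\rm cl}$ for the class of nonempty closed sets and $\rho_K^{\rm cvx}$ for the convex ones.

The next three lemmas describe the geometry behind the lower bounds.

## 2.1 Example 1.1 (continued)

Let $\mathcal S_\rho=\{b:|b_1|\ge\rho\}$. A point added to this set is invisible to queries that are not close to it.

**Lemma 1.** *If $\|v-\beta\|_1>\rho$, then $v$ has the same $\ell_1$-nearest points in $\mathcal S_\rho\cup\{\beta\}$ as in $\mathcal S_\rho$.*

## 2.2 Example 1.2 (continued)

The Euclidean projection of an exterior point onto a convex set reveals a separating hyperplane. An $\ell_1$ projection may reveal only one number. Write $\operatorname{epi}f=\{(t,w)\in\mathbb R\times\mathbb R^{p-1}:t\ge f(w)\}$.

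**Lemma 2.** *If $f$ is $\frac12$-Lipschitz in the $\ell_1$-norm, then the unique $\ell_1$ projection of $(t,w)$ onto $\operatorname{epi}f$ is $(t\vee f(w),w)$.*

## 2.3 Example 1.3 (continued)

Let $m$ be a prime with $s<m\le(p-1)/s$, let $a>0$ be rational, and put $r=\lfloor s/4\rfloor$. Fix $s$ disjoint blocks of $m$ coordinates in $\{2,\dots,p\}$, and index each block by the field $\mathbb F_m$.

For a polynomial $h(u)=\sum_{i<2r}h_iu^i$ over $\mathbb F_m$, let $\beta(h)$ have the entry $a$ at position $h(i)$ of block $i$, for $1\le i\le s$, and zeros elsewhere. For a Boolean formula $\Phi$ in $r$ variables, define

$$\mathcal B_\Phi=\mathcal S_{sa/8}\cup\big\{\beta(h):(h_r,\dots,h_{2r-1})\in\{0,1\}^r\text{ satisfies }\Phi\big\}. \tag{2.1}$$

**Lemma 3.** *The $\ell_1$ projection of a rational vector $v$ onto $\mathcal B_\Phi$ can be computed exactly in time polynomial in the lengths of $v$, $a$ and $\Phi$.*

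# 3 Limits of projection tests: the linear model

Consider

$$Y=X\beta_*+\varepsilon,\qquad\|\beta_*\|_0\le s. \tag{3.1}$$

The rows $x_i$ are i.i.d. and centered, with unknown covariance $\Sigma$. The errors are i.i.d., centered and independent of $X$. The eigenvalues of $\Sigma$ and the error standard deviation lie in $[\kappa_1,\kappa_2]$, and $\Sigma^{-1/2}x_i$ and $\varepsilon_i$ have sub-Gaussian norms at most $\kappa_3$. These positive constants are known, and are such that the class contains the *standard Gaussian model*, where $x_i\sim N(0,\mathbb I_p)$ and $\varepsilon_i\sim N(0,1)$.

**Theorem 1.** *Consider model (3.1) with $p\ge n$ and $\log p=o(n^{1/8})$, and fix $\epsilon\in(0,1)$.*

*(i) For every positive sequence $c_n=o(n^{-1/4})$, there is $s=o(n^{1/4}/\sqrt{\log p})$ with the following property. At separation $c_n$, every test with $K\le p^{1-\epsilon}$ projections has risk above $1/2$ over polyhedra. Every test with $K\le(p/s)^{(1-\epsilon)s}$ projections has risk above $1/2$ over closed sets.*

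*(ii) If $n^{1/4}/\sqrt{\log p}\ll s\le\sqrt n/\log p$, the same conclusions hold for some $c_n\gg n^{-1/4}$.*

*Both parts remain true in the standard Gaussian model.*

A test whose size tends uniformly to $\alpha<1/2$ and whose power tends uniformly to one eventually has risk below $1/2$. Theorem 1 thus says that, within these budgets, neither the rate nor the sparsity condition of Zhu and Bradic can be improved while the other is kept.

We next give the test a full description of the null set and restrict its running time. The test reads the observations through their binary expansions.

**Theorem 2.** *Fix $A\ge3$. Let $p$ and $s$ be computable in time polynomial in $n$, with $n\le p\le n^A$ and $n^{1/A}\le s\le n^{1/3}$. There are an absolute constant $c>0$ and efficiently computable $m,a$ for which the following holds in the standard Gaussian model. Suppose that a randomized polynomial-time test, given $\Phi$ and the sample, solves (1.1) for $\mathcal B_0=\mathcal B_\Phi$ and $\rho=cs\lambda_n$ with both error probabilities at most $1/3$, for all $\Phi$ and all large $n$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

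On the same sets, one projection attains the order $s\lambda_n$, and exhaustive search attains $\lambda_n$. Both tests are constructed below.

# 4 A general theory of projection tests

## 4.1 Construction of the test statistic

**Step 1: Compute two initial estimates.** Let $\tilde\beta$ be an estimator satisfying Assumption 2 below, with constant $\kappa$. Put $\tau=\sqrt{2\kappa}\,\lambda_n$ and $\hat\beta_j=\tilde\beta_j\mathbf 1\{|\tilde\beta_j|>\tau\}$.

**Step 2: Choose the queries.** We use one of three schemes.

(a) Query only $\hat\beta$.

(b) Query a grid of $s$-sparse perturbations of $\hat\beta$.

(c) For convex $\mathcal B_0$, let $J$ index the $d$ largest values of $|\tilde\beta_j|$. Use function values to minimize approximately

$$F(v)=\|\Pi(v)-v\|_1+\|v-\tilde\beta\|_\infty \tag{4.1}$$

over vectors supported in $J$, and query the result.

**Step 3: Form the test statistic.** Reject when

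$$T_n=\min_{k\le K}\|\Pi(v_k)-\tilde\beta\|_\infty$$

exceeds a deterministic threshold. The grid, the value of $d$ and the thresholds are given in Appendix B.

## 4.2 Theoretical properties

Fix $\kappa\ge1$. The lower bounds use only Assumption 1, and the upper bounds use only Assumption 2.

**Assumption 1.** *For every $s$-sparse $\beta$ with $\|\beta\|_2\le1/4$, $\mathcal P$ contains a law $P_\beta$ with parameter $\beta$. These laws are mutually absolutely continuous, and*

$$\mathbb E_\beta(dP_{\beta'}/dP_\beta)^2\le\exp(\kappa n\|\beta-\beta'\|_2^2).$$

**Assumption 2.** *There is an estimator $\tilde\beta$ such that every law in $\mathcal P$ admits an event $\mathcal E$ of probability at least $0.99$ with*

$$\mathbb P\big(\{\sqrt n|\tilde\beta_j-\beta_{*,j}|>t\}\cap\mathcal E\big)\le2e^{-t^2/\kappa}\qquad\text{for all }j\text{ and }t>0.$$

### 4.2.1 Closed null sets

**Theorem 3.** *Let (1.3) and Assumptions 1 and 2 hold.*

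*(i) For $\epsilon\in(0,1)$ and $1\le K\le(p/s)^{(1-\epsilon)s}$,*

$$c\,\epsilon^{3/2}s\lambda_n\le\rho_K^{\rm cl}\le Cs\lambda_n .$$

*(ii) For every $K\ge1$,*

$$\frac{c}{\sqrt n}\min\Big\{\frac{s}{\log p},\frac{p}{K^{1/s}}\Big\}\le\rho_K^{\rm cl}\le C\lambda_n\Big(1+\min\Big\{s,\frac{p}{K^{1/s}}\Big\}\Big).$$

If $s\to\infty$ and $\log s=o(\log p)$, the whole drop from $s\lambda_n$ to $O(\lambda_n)$ occurs at $\log K=(1+o(1))s\log p$.

*Remark 1.* With $\ell_q$ projections, $1\le q\le\infty$, part (i) holds with $s^{1/q}\lambda_n$ in place of $s\lambda_n$. The endpoints correspond to the methods of Zhu and Bradic and of Javanmard and Lee.

### 4.2.2 Convex null sets

**Theorem 4.** *Let (1.3) and Assumptions 1 and 2 hold.*

*(i) For $1\le K\le p/\log^2p$,*

$$c\,s\sqrt{\frac{\log(p/K)}n}\le\rho_K^{\rm cvx}\le Cs\sqrt{\frac{\log(p/K)}n}+C\lambda_n .$$

*(ii) For $p\le K\le c\,ps/\log^2p$,*

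$$\frac{c}{\log p}\,s\sqrt{\frac{p}{nK}}\le\rho_K^{\rm cvx}\le C(\log p)\,s\sqrt{\frac{p}{nK}} .$$

*The lower bounds already hold over polyhedra. With $C\lambda_n$ added, the upper bound in (ii) holds for all $K\ge p$.*

Part (i) reflects a division of labor. The projections can explore roughly $K$ coordinates, and the data must select them. Coefficients below the order $\sqrt{\log(p/K)/n}$ escape this selection, and $s$ of them add up in the $\ell_1$ distance.

*Remark 2.* The norm matters here too. Under Assumption 2, a standard accelerated method gives separation $C\lambda_n(1+\sqrt s/K)$ over convex sets from $K$ Euclidean projections. About $\sqrt s$ Euclidean projections thus attain $\lambda_n$, while $p^{1-\epsilon}$ projections in $\ell_1$ remain at $s\lambda_n$.

# 5 Applications to linear and logistic regression

**Theorem 5.** *Under (1.3), model (3.1) satisfies Assumptions 1 and 2, with $\kappa$ depending only on $\kappa_1,\kappa_2,\kappa_3$. Assumption 1 holds with $\kappa=2$ in the standard Gaussian model, and in logistic regression with $x_i\sim N(0,\mathbb I_p)$.*

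The upper bounds for the linear model therefore need no sparsity of $\Sigma^{-1}$, while the lower bounds hold even with known covariance and noise level. All lower bounds of Section 4 apply to logistic regression. Matching upper bounds for that model are conditional on Assumption 2.

# 6 Conclusion and discussion

An $\ell_1$ projection turns a sparse estimator into a test of any closed hypothesis. In the worst case, the sup-norm separation is then as large as the $\ell_1$ estimation error. Improving its order takes nearly exhaustive search over closed sets, and nearly $p$ projections over convex sets.

Our description is not complete. The bounds in Theorem 4(ii) differ by a factor of order $\log^2p$, and we give no matching lower bound beyond its range. Our tests attain the stated rates but are not calibrated to an exact size. Finally, the hard null sets are constructed for the purpose. We have not determined how many $\ell_1$ projections are needed for a narrower class, such as ellipsoids.

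# Supplementary Materials

We first prove the geometric lemmas and the general theorems. We then treat the regression models, and finish with two technical lemmas. We repeatedly use $s\le\sqrt p/\log p$ and $s\lambda_n^2\le n^{-1/2}$, which follow from (1.3). By the latter, all parameters used in the lower bounds have $\ell_2$-norm at most $1/4$.

## A Proof of results in Section 2

**Proof of Lemma 1.** Changing only the first coordinate shows that $\operatorname{dist}_1(v,\mathcal S_\rho)\le\rho$. Hence $\beta$ is not a nearest point. $\square$

**Proof of Lemma 2.** We may assume $t<f(w)$. For $(t',w')\in\operatorname{epi}f$,

$$|t'-t|+\|w'-w\|_1\ge f(w')-t+\|w'-w\|_1\ge f(w)-t+\tfrac12\|w'-w\|_1 .$$

The value $f(w)-t$ is attained only at $(f(w),w)$. $\square$

**Proof of Lemma 3.** As in Lemma 1, only points $\beta(h)$ within distance $sa/8$ of $v$ matter. Form a word in $\mathbb F_m^s$ by recording the position of a largest entry of $v$ in each block. If block $i$ records $j'$ instead of $j=h(i)$, it contributes at least $|a-v_j|+|v_{j'}|\ge a$ to $\|v-\beta(h)\|_1$. The word therefore differs from $(h(1),\dots,h(s))$ in at most $s/8$ places.

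The Reed–Solomon code of length $s$ and dimension $2r\le s/2$ can be uniquely decoded from $\lfloor(s-2r)/2\rfloor$ errors in polynomial time (Welch and Berlekamp, 1986). This gives at most one candidate $h$. Check whether $\beta(h)\in\mathcal B_\Phi$, and compare it with the at most two nearest points of $\mathcal S_{sa/8}$. $\square$

## B Proof of results in Section 4

Under Assumption 2, the event $\mathcal E_0=\mathcal E\cap\{\|\tilde\beta-\beta_*\|_\infty\le\tau\}$ has probability at least $0.99-2/p\ge0.98$. On this event,

$$\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta_*,\qquad\|\hat\beta-\beta_*\|_\infty\le2\tau, \tag{B.1}$$

and $T_n\ge\operatorname{dist}_\infty(\beta_*,\mathcal B_0)-\tau$. Consequently,

$$\mathbb P(T_n>t)\le0.4\ \text{ uniformly under }H_0\quad\Longrightarrow\quad\rho_K\le t+\tau. \tag{B.2}$$

### B.1 Proof of Theorem 3

**Step 1: Upper bounds.** Under $H_0$, we have $\|\Pi(v)-v\|_1\le\|\beta_*-v\|_1$. Hence on $\mathcal E_0$,

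$$T_n\le2\min_k\|v_k-\beta_*\|_1+\tau. \tag{B.3}$$

For scheme (a), (B.1) allows the threshold $t=(4s+1)\tau$. This gives $\rho_K^{\rm cl}\le Cs\lambda_n$ for all $K$.

Let $N=\lfloor sK^{1/s}/(ep)\rfloor$. If $N=0$, then $pK^{-1/s}>s/e$, and the preceding bound proves the upper bound in (ii). Otherwise, split $[-2\tau,2\tau]$ into $N$ equal intervals. For each set of $s$ coordinates, query all perturbations of $\hat\beta$ on that set whose entries are midpoints of these intervals. This takes at most $(epN/s)^s\le K$ queries. By (B.1), one query is within $\ell_1$ distance $2s\tau/N\le4e\tau pK^{-1/s}$ of $\beta_*$. Now apply (B.3) and (B.2).

**Step 2: A prior.** Let $m=\lfloor(p-1)/s\rfloor\ge p/(2s)$, and fix $s$ disjoint blocks of size $m$ in $\{2,\dots,p\}$. Independently in each block, give $\beta$ one nonzero entry, with a uniform position and a value uniform on $[a,2a]$.

Fix $v\in\mathbb R^p$, a block $I$ and $u\ge2\log m$. Possible values of $\beta_I$ with different positions are at least $2a$ apart. Those at distance less than $a$ from $v_I$ therefore share one position. It follows that

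$$\mathbb Ee^{-u\|v_I-\beta_I\|_1/a}\le e^{-u}+\frac1{ma}\int_{\mathbb R}e^{-u|t|/a}dt\le\frac3{mu},$$

since $e^{-u}\le m^{-1}e^{-u/2}\le(mu)^{-1}$. Markov's inequality gives

$$\mathbb P(\|v-\beta\|_1\le\rho)\le e^{u\rho/a}\Big(\frac3{mu}\Big)^s. \tag{B.4}$$

**Step 3: Two null sets with the same data.** Draw $Z\sim P_\beta$. Then $H_0$ holds for $\mathcal S_\rho\cup\{\beta\}$, and $H_1$ holds for $\mathcal S_\rho$. Let $v_1,\dots,v_K$ be the queries made against $\mathcal S_\rho$, and put $H=\{\min_k\|v_k-\beta\|_1\le\rho\}$. By Lemma 1, the runs against the two sets agree outside $H$. The risk is thus at least $1-\mathbb P(H)$.

If $Z$ were drawn from $P_0$, these queries would be independent of $\beta$. Cauchy–Schwarz, Assumption 1 and (B.4) therefore give

$$\mathbb P(H)^2\le e^{4\kappa nsa^2}\,K\,e^{u\rho/a}\Big(\frac3{mu}\Big)^s. \tag{B.5}$$

For (i), take $4\kappa na^2=(\epsilon/4)\log m$, $u=2\log m$ and $\rho=\epsilon sa/8$. Since $K\le(2m)^{(1-\epsilon)s}$, the right side of (B.5) is at most $(3/\log m)^s<1/4$.

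For (ii), take $4\kappa na^2=1$, $u=\max\{2\log m,\,100K^{1/s}/m\}$ and $\rho=sa/u$. The right side is at most $(3e^2/100)^s<1/4$.

In both cases the risk exceeds $1/2$. Since $sm\asymp p$ and $\log m\asymp\log p$, the value of $\rho$ has the claimed order. $\square$

### B.2 Proof of Theorem 4

We use two lemmas, proved in Appendix D.

For the first, let $g_l=\theta+\xi_l$ for $1\le l\le L$, where the $\xi_l$ are independent $N(0,\mathbb I_d)$ vectors. A deterministic measurable rule chooses $w_1,\dots,w_K\in\mathbb R^d$ in turn. After choosing $w_k$, it learns $\gamma_k=\min_lg_l^\top w_k$ and the smallest minimizing index $l_k$. Let $Q_\theta$ be the law of the transcript $\mathcal T=(l_k,\gamma_k)_{k\le K}$.

**Lemma 4.** *For every rule and every $\theta$, we have $\sum_{j=1}^d\mathrm{KL}(Q_\theta\|Q_{\theta+\mu e_j})\le B$, where one may take*

*(a) $B=K\mu^2/2$ if $L=1$;*

*(b) $B=20\mu^2K\log(2L)+2dL\mu^4$ if $0<\mu\le1/2$.*

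**Lemma 5.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and $2$-Lipschitz in the $\ell_1$-norm, with $d\ge2$. Given $v_0$, $R>0$ and an integer $N\ge d\log(2d)$, a randomized procedure using $2N$ values of $F$ returns $\bar v$ with*

$$\mathbb EF(\bar v)\le\min_{\|v-v_0\|_1\le R}F(v)+5R\sqrt{d\log(2d)/N}.$$

**Step 1: Two random polyhedra.** Let $C_0=96^2$. Take $a,\mu>0$ and an integer $1\le L\le s$ such that

$$\mu^2L\ge C_0\log p. \tag{B.6}$$

Draw a uniform $s$-subset $S$ of $\{1,\dots,p-1\}$, and put $w_*=a\mathbf 1_S$ and $\beta_*=(0,w_*)$. Given $S$, draw $Z\sim P_{\beta_*}$. Independently, draw standard Gaussian vectors $\xi_1,\dots,\xi_L\in\mathbb R^{p-1}$ and set $g_l=\mu\mathbf 1_S+\xi_l$. Define

$$\phi(u)=\frac\mu2|u|+\mu(|u|-a)_+,\qquad\psi(w)=\sum_j\phi(w_j)-\min_lg_l^\top w,$$

$$\Lambda=5\mu+6\sqrt{\log p},\qquad f=\frac{\psi+15\mu as/32}{\Lambda},\qquad\rho=\frac{\mu as}{16\Lambda}.$$

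The function $f$ is convex and piecewise affine. Hence $\operatorname{epi}f$ and $\operatorname{epi}(f\vee\rho)$ are polyhedra.

Let bars denote averages over $l$, and let $\mathcal G$ be the event

$$\max_{l,j}|\xi_{lj}|\le3\sqrt{\log p},\qquad\|\bar\xi\|_\infty\le\mu/4,\qquad\max_l|\xi_l^\top\mathbf 1_S|\le\mu s/32.$$

By (B.6), each threshold is at least $3\sqrt{\log p}$ standard deviations. A union bound gives $\mathbb P(\mathcal G)\ge0.99$.

On $\mathcal G$, the function $f$ is $\frac12$-Lipschitz in $\ell_1$. Also $\psi(w_*)\le-15\mu as/32$, so $f(w_*)\le0$. Each function $u\mapsto\phi(u)-\bar g_ju$ has slope at most $-\mu/4$ to the left of $w_{*,j}$ and at least $\mu/4$ to its right. Since a minimum is at most an average,

$$\psi(w)\ge\sum_j\{\phi(w_j)-\bar g_jw_j\}\ge-\frac{17}{32}\mu as+\frac\mu4\|w-w_*\|_1 .$$

Thus, on $\mathcal G$,

$$f(w)<\rho\quad\Longrightarrow\quad\|w-w_*\|_1<as/2. \tag{B.7}$$

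**Step 2: A successful test must find half of the support.** Run the test, answering each query $(t,w)$ by $(t\vee f(w),w)$ whether or not $\mathcal G$ holds. Let $\hat w$ be the first queried $w$ with the smallest value of $f$. Let $\hat S$ index its $s$ largest entries, with ties broken by index.

On $\mathcal G$, $H_0$ holds for $\operatorname{epi}f$ and $H_1$ holds for $\operatorname{epi}(f\vee\rho)$. If also $f(\hat w)\ge\rho$, Lemma 2 shows that the runs against both sets equal the run just defined. One of them then makes an error.

Suppose instead that $\mathcal G$ holds and $f(\hat w)<\rho$. Pair each $j\in S\setminus\hat S$ with a distinct $j'\in\hat S\setminus S$. Each pair contributes $|a-\hat w_j|+|\hat w_{j'}|\ge a$ to $\|\hat w-w_*\|_1$. By (B.7), $|\hat S\cap S|\ge s/2$. Averaging over $S$ and the $\xi_l$, we obtain

$$\text{risk}\ge0.99-2\,\mathbb E|\hat S\cap S|/s. \tag{B.8}$$

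**Step 3: Combining the data with the replies.** Let $\zeta$ consist of the sample and the seed. For fixed $\zeta$, the run is a rule of the kind in Lemma 4, because $f(w)$ is a known function of $w$ and $\min_lg_l^\top w$. The set $\hat S$ is a function of its transcript. Write $Q_{\zeta,A}$ for the law of the transcript when $\theta=\mu\mathbf 1_A$.

Generate $S$ as $A\cup\{j_*\}$, where $A$ is a uniform $(s-1)$-subset and $j_*$ is uniform on the other $p-s$ indices. Then $\mathbb E|\hat S\cap S|/s=\mathbb P(j_*\in\hat S)$.

Fix $A$, and for $j\notin A$ put $r_j(\zeta)=Q_{\zeta,A\cup\{j\}}(j\in\hat S)$. Pinsker's inequality gives

$$r_j(\zeta)^2\le2Q_{\zeta,A}(j\in\hat S)+\mathrm{KL}(Q_{\zeta,A}\|Q_{\zeta,A\cup\{j\}}).$$

By Lemma 4, $\sum_{j\notin A}r_j(\zeta)^2\le2s+B$ for every $\zeta$.

Let $\mathbb E_A$ denote expectation over $\zeta$ under the parameter $(0,a\mathbf 1_A)$. Assumption 1 and Cauchy–Schwarz give $(\mathbb E_{A\cup\{j\}}r_j)^2\le e^{\kappa na^2}\mathbb E_Ar_j^2$. Averaging over $j$ and $A$, and using Jensen's inequality, we get

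$$\Big(\frac{\mathbb E|\hat S\cap S|}{s}\Big)^2\le e^{\kappa na^2}\,\frac{2s+B}{p-s}. \tag{B.9}$$

By (B.8), the risk exceeds $1/2$ whenever the right side is at most $1/25$.

**Step 4: The lower bounds.** For (i), put $D=p/K\ge\log^2p$. Take $L=1$, $\mu^2=C_0\log p$ and $\kappa na^2=\frac14\log D$. By Lemma 4(a), the right side of (B.9) is at most

$$D^{1/4}\Big(\frac{4s}p+\frac{C_0\log p}D\Big)\le4p^{-1/4}+\frac{C_0}{\sqrt{\log p}},$$

which tends to zero. The ratio $\mu/\Lambda$ is constant, so $\rho\asymp s\sqrt{\log D/n}$.

For (ii), let $\eta>0$ be a small absolute constant, and take

$$\kappa na^2=1,\qquad\mu^2=\frac{\eta p}{K\log p},\qquad L=\Big\lceil\frac{C_0\log p}{\mu^2}\Big\rceil .$$

If $p\le K\le\eta ps/(C_0\log^2p)$, then $L\le s$, $\mu^2\le\eta/\log p$ and $L\mu^2\le2C_0\log p$. Lemma 4(b) gives $B\le(20+4C_0)\eta p$. For small $\eta$, the right side of (B.9) is below $1/25$. Finally, $\Lambda\asymp\sqrt{\log p}$, so $\rho\asymp s\sqrt{p/(nK)}/\log p$.

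**Step 5: The screening error.** We turn to the upper bounds. In scheme (c), let $2s\le d\le p$, and put $\delta=\tilde\beta-\beta_*$ and $\omega=\min_{j\in J}|\tilde\beta_j|$. Integrating the tail in Assumption 2 gives $\mathbb E[e^{n\delta_j^2/(2\kappa)}\mathbf 1_{\mathcal E}]\le3$.

At least $d/2$ indices in $J$ have $\beta_{*,j}=0$, and hence $|\delta_j|\ge\omega$. Therefore $\mathbb E\exp\{n\omega^2\mathbf 1_{\mathcal E}/(2\kappa)\}\le1+6p/d$. For $j\notin J$, we have $|\beta_{*,j}|\le\omega+|\delta_j|$. Summing over the support and applying Jensen's inequality gives

$$\mathbb E\big[\|\beta_{*,J^c}\|_1\mathbf 1_{\mathcal E}\big]\le Cs\sqrt{\log(7p/d)/n}\;\mathbf 1\{d<p\}. \tag{B.10}$$

**Step 6: The upper bounds.** For convex $\mathcal B_0$, the function (4.1) is convex and $2$-Lipschitz in $\ell_1$. Each of its values costs one projection. Given $Z$, apply Lemma 5 on the coordinates in $J$, with center $\hat\beta_J$, $R=2s\tau$ and $N=\lfloor(K-1)/2\rfloor$. Query the output $\bar v$ last, so that $T_n\le F(\bar v)$.

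Under $H_0$ and on $\mathcal E_0$, we have $\|\beta_{*,J}-\hat\beta_J\|_1\le R$ and $F(\beta_{*,J})\le2\|\beta_{*,J^c}\|_1+\tau$. Provided $N\ge d\log(2d)$, (B.10) yields

$$\mathbb E[T_n\mathbf 1_{\mathcal E_0}]\le t_0:=\tau+Cs\sqrt{\frac{\log(7p/d)}n}\,\mathbf 1\{d<p\}+10s\tau\sqrt{\frac{d\log(2d)}N}.$$

By Markov's inequality, (B.2) applies with $t=3t_0$.

For (i) with $K\ge2s\log^2p$, take $d=\lfloor K/\log^2p\rfloor$. The last term of $t_0$ is at most $Cs/\sqrt n$. Also $\log(7p/d)\le C\log(p/K)$, because $p/K\ge\log^2p$. For smaller $K$, we have $\log(p/K)\asymp\log p$, and scheme (a) suffices.

For (ii), take $d=p$ if $K\ge8p\log p$, and use scheme (a) otherwise. Either choice gives $C(\log p)s\sqrt{p/(nK)}+C\lambda_n$. In the range of (ii), the first term dominates. $\square$

### B.3 Proof of Remarks 1 and 2

For Remark 1, inequality (B.3) and Lemma 1 hold in every $\ell_q$-norm. The upper bound follows from (B.1). For the lower bound, let $v'$ keep the $s$ entries of $v$ largest in magnitude. If $\beta$ is $s$-sparse and $\|v-\beta\|_q\le\rho$, then $\|v'-\beta\|_q\le2\rho$, and so $\|v'-\beta\|_1\le4s^{1-1/q}\rho$. Thus (B.5) holds with $4s^{1-1/q}\rho$ in place of $\rho$ on its right side.

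For Remark 2, the function $G=\frac12\operatorname{dist}_2^2(\cdot,\mathcal B_0)$ is convex. Its gradient is $1$-Lipschitz and costs one Euclidean projection. Minimize $G$ over $\{v:\|v-\tilde\beta\|_\infty\le\tau\}$, starting at $\hat\beta$. Under $H_0$ and on $\mathcal E_0$, the point $\beta_*$ is a minimizer with value zero.

For $K\ge2$, after $K-1$ accelerated steps the iterate satisfies $G(v)\le2\|\hat\beta-\beta_*\|_2^2/K^2$ (Beck and Teboulle, 2009, Theorem 4.4). For $K=1$, this bound holds trivially at $v=\hat\beta$. A final query at $v$ gives $T_n\le\tau+4\tau\sqrt s/K$, and (B.2) applies. $\square$

## C Proof of results in Sections 3 and 5

**Proof of Theorem 5.** The standard Gaussian and logistic models are canonical generalized linear models whose cumulant function satisfies $b''\le1$. Put $u=x^\top\beta$ and $\Delta=x^\top(\beta'-\beta)$. For one observation, the second moment of the likelihood ratio is

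$$\mathbb Ee^{b(u+2\Delta)-2b(u+\Delta)+b(u)}\le\mathbb Ee^{\Delta^2}=(1-2\|\beta'-\beta\|_2^2)^{-1/2}\le e^{2\|\beta'-\beta\|_2^2}.$$

This proves Assumption 1.

In model (3.1), the Dantzig selector $\hat\beta_u$ with tuning parameter $C\lambda_n$ satisfies $\|\hat\beta_u-\beta_*\|_1\le Cs\lambda_n$ with probability tending to one uniformly. This is the standard bound of Bickel et al. (2009, Theorem 7.1), with the restricted eigenvalue condition supplied by Rudelson and Zhou (2013).

Let $\hat\Sigma=X^\top X/n$. Whenever possible, choose a matrix $\hat\Theta$, depending only on $X$, such that

$$\max_{j,k}|(\hat\Theta\hat\Sigma-\mathbb I_p)_{jk}|\le C\lambda_n,\qquad\max_j(\hat\Theta\hat\Sigma\hat\Theta^\top)_{jj}\le C.$$

Otherwise set $\hat\Theta=0$. By Bernstein's inequality and a union bound, $\Sigma^{-1}$ satisfies these constraints with probability tending to one. Let $\mathcal E$ be the intersection of this event with the event on which the bound for $\hat\beta_u$ holds.

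For $\tilde\beta=\hat\beta_u+\hat\Theta X^\top(Y-X\hat\beta_u)/n$,

$$\sqrt n(\tilde\beta-\beta_*)=n^{-1/2}\hat\Theta X^\top\varepsilon+\sqrt n(\mathbb I_p-\hat\Theta\hat\Sigma)(\hat\beta_u-\beta_*).$$

Given $X$, each entry of the first term is sub-Gaussian with bounded norm. On $\mathcal E$, each entry of the second is at most $Cs\log p/\sqrt n\le C$ in magnitude. Assumption 2 follows for a large enough $\kappa$. $\square$

**Proof of Theorem 1.** By Theorems 3(i), 4(i) and 5, it suffices to arrange $c_n=o(s\lambda_n)$. For (i), let $\delta_n=c_nn^{1/4}\to0$ and take $s=\lceil\delta_n^{1/2}n^{1/4}/\sqrt{\log p}\rceil$. Since $n^{1/4}/\sqrt{\log p}\to\infty$, this choice meets the stated sparsity condition, and it satisfies (1.3). For (ii), take $c_n=(s\lambda_nn^{-1/4})^{1/2}$. $\square$

**Proof of Theorem 2.** By Bertrand's postulate, choose a prime $m\in[p/(4s),(p-1)/s]$. Then $s\le2\sqrt m$ and $\log m\ge\frac12\log p$ for large $n$. Choose a rational $a$ of logarithmic bit length with $\frac1{24}\log m\le na^2\le\frac1{12}\log m$. Then $sa/8\ge cs\lambda_n$ for an absolute constant $c$.

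Given a formula $\Phi$, take $n$ polynomial in its length and large enough that $r$ exceeds that length. Run the test on a simulated sample from $P_0$. The polynomially many digits it reads can be generated in polynomial time, up to total variation error $o(1)$.

If $\Phi$ is unsatisfiable, then $\operatorname{dist}_\infty(0,\mathcal B_\Phi)=sa/8$. The test rejects with probability at least $2/3-o(1)$.

If $\Phi$ is satisfiable, set $(h_r,\dots,h_{2r-1})$ equal to a satisfying assignment, and draw $h_0,\dots,h_{r-1}$ uniformly. Let $\bar P$ be the resulting mixture of the null laws $P_{\beta(h)}$. We show that $\bar P$ is close to $P_0$.

Let $h,h'$ be independent draws, with vectors $\beta,\beta'$, and let $U$ count the $i\le s$ with $h(i)=h'(i)$. Then $\beta^\top\beta'=a^2U$. A Gaussian integral gives

$$\mathbb E_0\frac{dP_\beta}{dP_0}\frac{dP_{\beta'}}{dP_0}=\big\{(1-a^2U)^2-s^2a^4\big\}^{-n/2}\le e^{ns^2a^4}M^U,\qquad M=e^{2na^2}\le m^{1/6}.$$

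Here $ns^2a^4\to0$. The difference $h-h'$ is a uniform polynomial of degree below $r$, so it vanishes at $j$ given points with probability $m^{-\min(j,r)}$. Hence

$$\mathbb EM^U=\sum_{j=0}^s\binom sj(M-1)^jm^{-\min(j,r)}\le(1+M/m)^s+M^sm^{-r}=1+o(1).$$

Thus $\chi^2(\bar P\|P_0)\to0$, and the test rejects the simulated sample with probability at most $1/3+o(1)$. Repetition and a majority vote now decide satisfiability in randomized polynomial time. $\square$

## D Proofs of Lemmas

We use the following standard fact. Suppose that a standard Gaussian vector is measured along adaptively chosen directions. Let $u_1,u_2,\dots$ be their Gram–Schmidt orthonormalization, with $u_k=0$ for a redundant direction. Given the earlier measurements, the measurement along $u_k$ is $N(0,\|u_k\|_2^2)$. This follows by induction, since the vector remains standard Gaussian on the orthogonal complement of the directions already measured.

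*Proof of Lemma 4.* For (a), the transcript is equivalent to $(u_k^\top g_1)_{k\le K}$. Given the past, its $k$th entry is $N(u_k^\top\theta,\|u_k\|_2^2)$. By the chain rule, the $j$th divergence equals $\frac12\mu^2\mathbb E_\theta\sum_ku_{k,j}^2$. Summing over $j$ proves (a).

We prove (b) in three steps, with all expectations taken under $\theta$.

**Step 1: Factorization.** The rows $\xi_1,\dots,\xi_L$ are independent given $\mathcal T$. Indeed, suppose that they are independent given the first $k-1$ replies, which determine $w_k$. Conditioning on $(l_k,\gamma_k)=(i,\gamma)$ conditions row $i$ on $g_i^\top w_k=\gamma$. It restricts each row $l<i$ to $\{g_l^\top w_k>\gamma\}$, and each row $l>i$ to $\{g_l^\top w_k\ge\gamma\}$. By Fubini's theorem, these restrictions have positive probability for almost every reply, and the resulting law is again a product.

Consequently,

$$\frac{dQ_{\theta+\mu e_j}}{dQ_\theta}=\prod_{l=1}^LW_{lj},\qquad W_{lj}=\mathbb E\big[e^{\mu\xi_{lj}-\mu^2/2}\mid\mathcal T\big].$$

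Since $\mathbb EW_{lj}=1$, the $j$th divergence equals $\sum_l\mathbb E(W_{lj}-1-\log W_{lj})$.

**Step 2: One entry.** Let $M_{lj}=\mathbb E[\xi_{lj}\mid\mathcal T]$, and drop the subscripts in this step. If $W\ge1/2$, then $W-1-\log W\le(W-1)^2$. If $W<1/2$, Jensen's inequality gives $\log2<-\log W\le\mu|M|+1/8$. In that case $\mu|M|>1/2$, and $W-1-\log W\le3\mu^2M^2$. Moreover,

$$\mathbb E(W-1)^2\le2\mu^2\mathbb EM^2+2\,\mathbb E\big(e^{\mu\xi-\mu^2/2}-1-\mu\xi\big)^2.$$

The last expectation equals $e^{\mu^2}-1-\mu^2\le\mu^4$. Altogether,

$$\mathbb E(W_{lj}-1-\log W_{lj})\le5\mu^2\mathbb EM_{lj}^2+2\mu^4. \tag{D.1}$$

**Step 3: The posterior mean.** Write $\Xi=(\xi_{lj})$ and $\mathbf M=(M_{lj})$, and use the Frobenius norm and inner product. Choose a measurable map $H$ from all possible reply sequences into the unit ball such that $\langle H(\mathcal T),\mathbf M\rangle=\|\mathbf M\|$. Jensen's inequality gives $\mathbb E\|\mathbf M\|^2\le\mathbb E\langle H(\mathcal T),\Xi\rangle^2$.

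For $I\in\{1,\dots,L\}^K$, let $\mathcal T^I$ be the transcript obtained when the $k$th reply is forced to be $(I_k,g_{I_k}^\top w_k)$. The true transcript is one of these $L^K$ transcripts.

For fixed $I$, the forced run makes $K$ adaptive linear measurements of $\Xi$. Treat $H(\mathcal T^I)$ as one more direction. Then $V_I=\langle H(\mathcal T^I),\Xi\rangle^2$ is at most the sum of squares of the $K+1$ orthonormalized measurements. The fact above gives $\mathbb Ee^{V_I/4}\le2^{(K+1)/2}$. Hence

$$\mathbb E\|\mathbf M\|^2\le\mathbb E\max_IV_I\le4\log\big(L^K2^{(K+1)/2}\big)\le4K\log(2L).$$

Summing (D.1) over $l$ and $j$ completes the proof. $\square$

*Proof of Lemma 5.* Let $h=R/(4dN)$ and $F_h(v)=\mathbb EF(v+hU)$, with $U$ uniform on $[-1,1]^d$. Then $F_h$ is convex and continuously differentiable, and $|F_h-F|\le2hd$. Let $U^{j,\pm}$ be $U$ with its $j$th entry replaced by $\pm1$. The difference

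$$\Delta_j(v,U)=\frac{F(v+hU^{j,+})-F(v+hU^{j,-})}{2h}$$

has mean $\partial_jF_h(v)$ and magnitude at most $2$.

Put $\eta=\sqrt{\log(2d)/(4dN)}$. At step $k$, give each vertex $e\in\{\pm e_1,\dots,\pm e_d\}$ the probability $\pi_k(e)\propto\exp(-\eta\sum_{i<k}\hat g_i^\top e)$. Set $\bar e_k=\sum_e\pi_k(e)e$ and $v_k=v_0+R\bar e_k$. Draw a uniform index $j$ and a fresh $U$, and put $\hat g_k=d\,\Delta_j(v_k,U)e_j$. This uses two values of $F$ and is conditionally unbiased for $\nabla F_h(v_k)$.

We have $\eta|\hat g_k^\top e|\le2\eta d\le1$. Apply $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, to the successive normalizing sums of the weights. This gives, for every vertex $u$,

$$\sum_{k=1}^N\hat g_k^\top(\bar e_k-u)\le\frac{\log(2d)}\eta+\eta\sum_{k=1}^N\sum_e\pi_k(e)(\hat g_k^\top e)^2 .$$

By linearity, the inequality holds whenever $\|u\|_1\le1$. Each inner sum has expectation at most $4d$, so the right side has expectation at most $4\sqrt{dN\log(2d)}$. For $\bar v=N^{-1}\sum_kv_k$, convexity yields

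$$\mathbb EF(\bar v)-F(v_0+Ru)\le4R\sqrt{d\log(2d)/N}+4hd .$$

Since $4hd=R/N$, the result follows. $\square$
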